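# What Contractive Auto-Encoders Learn at a Fixed Level of Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the data density can be read off an auto-encoder whose regularization does not vanish? Alain and Bengio showed that an auto-encoder with a contractive penalty of strength $\sigma^2$ estimates the score in the limit $\sigma\to0$. We remove the limit. Under their hypotheses, in every dimension, and for all but countably many $\sigma>0$, the score of the data density itself is given almost everywhere by an exact local formula in the optimal reconstruction function. A single auto-encoder therefore determines the density. This uniqueness holds at every $\sigma$ in dimensions one and two, and in any dimension for Gaussian smoothings of compactly supported distributions. Under a Hessian bound and a Poincaré inequality, we also show that the excess loss is equivalent to the variance of the error in the log-density, with no explicit dependence on the dimension. The denoising auto-encoder admits neither such a formula nor such a bound. Finally, we obtain Metropolis-Hastings chains that leave the data density exactly invariant.

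## 1 Introduction

An unsupervised training criterion can be judged by what its minimizer retains about the distribution of the examples. Maximum likelihood retains everything, but needs a normalizing constant. Criteria based on reconstruction avoid that constant, and it is less clear what they keep.

Two standard examples are the denoising auto-encoder (Vincent et al., 2008) and the contractive auto-encoder (Rifai et al., 2011). Alain and Bengio (2014) studied the first, together with a version of the second that penalizes the Jacobian of the whole reconstruction function. For both, they found that the optimal reconstruction of data with density $p$ satisfies
$$
r_\sigma(x)=x+\sigma^2\nabla\log p(x)+o(\sigma^2)\qquad\text{as }\sigma\to0. \tag{1}
$$
They listed the dependence on this limit among their open problems.

For denoising, the situation at fixed $\sigma$ is well understood: the auto-encoder gives the score of a *blurred* density, and getting back to $p$ requires a deconvolution. The contractive minimizer has no comparable closed form, and we know of no earlier result that recovers $p$ from it at fixed $\sigma$. *Does a contractive auto-encoder with a fixed penalty determine the density? If so, can the density be recovered locally and stably?* We answer both questions positively, under the conditions stated below.

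Section 2 states the main result, an exact formula for the score. Section 3 discusses prescribed values of $\sigma$, imperfect minimization, and the relation to earlier work. Section 4 turns to sampling. The proofs are in the Appendix.

## 2 Contractive Auto-Encoders with a Fixed Penalty

Let $\mathcal P$ be the set of continuously differentiable, everywhere positive probability densities on $\mathbb R^d$. This is the class in Theorem 2 of Alain and Bengio (2014). It involves no condition on moments or tails.

For $p\in\mathcal P$, we write $\mathbb E$ for expectation under $p$ and $s=\nabla\log p$ for the score. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $Dr$ is the Jacobian matrix, whose rows are the $\nabla r_k$. The *reconstruction contractive auto-encoder* (RCAE) minimizes
$$
\mathcal L_\sigma(r)=\mathbb E\left[|r(x)-x|^2+\sigma^2|Dr(x)|^2\right].
$$
We minimize over weakly differentiable maps. The loss is finite exactly when $r-\mathrm{id}$ lies in the Hilbert space $\mathcal H$ of maps $u\in H^1_{\rm loc}(\mathbb R^d;\mathbb R^d)$ with
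$$
\|u\|_\sigma^2:=\mathbb E\left[|u|^2+\sigma^2|Du|^2\right]<\infty .
$$

**Proposition 1.** *Let $p\in\mathcal P$ and $\sigma>0$. The loss has a unique minimizer $r_\sigma$, and*
$$
\mathcal L_\sigma(r)-\mathcal L_\sigma(r_\sigma)=\|r-r_\sigma\|_\sigma^2 . \tag{2}
$$
*The minimizer is in $W^{2,m}_{\rm loc}$ for every finite $m$, hence in $C^1$. With $J_\sigma=Dr_\sigma$, it satisfies almost everywhere*
$$
r_\sigma(x)-x=\sigma^2\big(\Delta r_\sigma(x)+J_\sigma(x)\,s(x)\big). \tag{3}
$$
*If $p\in C^2$, then $r_\sigma\in W^{3,m}_{\rm loc}$ for every finite $m$, and (3) holds everywhere.*

Smooth maps are dense in $\mathcal H$, so any minimizer among twice differentiable maps is this same $r_\sigma$.

Equation (3) is the Euler-Lagrange equation of Alain and Bengio, who expand it in powers of $\sigma^2$. We read it instead as a linear system for the unknown vector $s(x)$. This suggests the estimator
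$$
\mathcal S_\sigma[r](x)=Dr(x)^{-1}\left(\frac{r(x)-x}{\sigma^2}-\Delta r(x)\right).
$$
The difficulty is that the penalty pushes the Jacobian towards zero. If $r_\sigma$ collapsed some region onto a lower-dimensional set, the system would lose rank throughout that region. Call $\sigma$ *exceptional* for $p$ if $\{x:\det J_\sigma(x)=0\}$ has positive Lebesgue measure.

**Theorem 1.** *Let $p\in\mathcal P$, in any dimension. At most countably many $\sigma\in(0,\infty)$ are exceptional for $p$. For every other $\sigma$,*
$$
\nabla\log p(x)=J_\sigma(x)^{-1}\left(\frac{r_\sigma(x)-x}{\sigma^2}-\Delta r_\sigma(x)\right)\qquad\text{for almost every }x, \tag{4}
$$
*and no other density in $\mathcal P$ has the same optimal reconstruction function at that $\sigma$.*

This is our main result. Formula (4) has no remainder, and $\sigma$ may be arbitrarily large.

The proof continues $\det J_\sigma(x)$ analytically from small $\sigma$, so it needs rigorous control of that regime. The original derivation of (1) for the RCAE differentiates $\log p$ three times and does not bound the remainders. The next theorem supplies the bounds under the stated hypotheses.

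**Theorem 2.** *Let $p\in\mathcal P$ and let $K$ be compact. Write $\omega_f$ for the modulus of continuity of $f$ on the points within distance $2$ of $K$. There is a constant $C$ such that, for all small $\sigma$ and all $x\in K$,*
$$
\left|\frac{r_\sigma(x)-x}{\sigma^2}-s(x)\right|\le C\big(\omega_s(\sigma)+\sigma^2\big),\qquad |J_\sigma(x)-I|\le C\sigma .
$$
*If $p\in C^2$, then also*
$$
\left|\frac{J_\sigma(x)-I}{\sigma^2}-\nabla^2\log p(x)\right|\le C\big(\omega_{\nabla^2\log p}(\sigma)+\sigma^2\big).
$$

## 3 Recovering $p(\cdot)$ from a Single Auto-Encoder

Theorem 1 allows some exceptional values of $\sigma$ and assumes that the loss is minimized exactly. We take these two restrictions in turn.

### 3.1 Prescribed $\sigma^2$

For several broad classes of densities, the exceptions can be ruled out.

**Theorem 3.** *Let $p\in\mathcal P$.*

*(a) If $d=1$, no $\sigma$ is exceptional.*

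*(b) Suppose that $p$ is real analytic and that $s(x)+Ax$ is bounded for some symmetric matrix $A\succeq0$. Then no $\sigma$ is exceptional.*

*(c) Suppose that $p\in C^2$, that $aI\preceq-\nabla^2\log p\preceq bI$ for real numbers $a\le b$, and that $\sigma^2(b-3a)<2$. Then $J_\sigma(x)$ is invertible at every $x$, and*
$$
\left\|\Big(1+\sigma^2\tfrac{a+b}2\Big)J_\sigma(x)-I\right\|_{\rm op}\le\frac{\sigma^2(b-a)}{2(1+\sigma^2a)}<1 .
$$

Part (b) covers any compactly supported distribution convolved with $\mathcal N(0,tI)$. Indeed, the score is then $(m(x)-x)/t$, where the posterior mean $m(x)$ is bounded. Noisy samples from a compact manifold are of this type. Part (c) does not require log-concavity: if $\|\nabla^2\log p\|_{\rm op}\le\beta$, it applies whenever $\sigma^2\beta<1/2$.

In the plane, a different argument gives uniqueness with no further hypothesis.

**Theorem 4.** *Let $d\le2$ and let $\sigma>0$ be arbitrary. Two densities in $\mathcal P$ with the same optimal reconstruction function are equal.*

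The proof constructs a vector field that is tangent to the level curves of the ratio of the two densities. Where that ratio has nonzero gradient, the divergence of the field is at least $p|J_\sigma|^2$. Integrating shows that this region is empty.

### 3.2 Two Examples

For $p=\mathcal N(0,\Sigma)$, the minimizer is $r_\sigma(x)=\Sigma(\Sigma+\sigma^2I)^{-1}x$. The estimator suggested by (1) returns $-(\Sigma+\sigma^2I)^{-1}x$, whereas (4) returns the true score $-\Sigma^{-1}x$. Multiplying $\Sigma$ and $\sigma^2$ by the same factor leaves $r_\sigma$ unchanged, so knowledge of $\sigma$ is necessary in general.

The second example shows that the Jacobian need not be invertible everywhere.

**Proposition 2.** *For every $d\ge2$ and $\sigma>0$, there is a smooth $p\in\mathcal P$ such that $J_\sigma$ is singular at some point.*

This density is concentrated on a spherical shell and on a small off-center ball inside it. Each piece is reconstructed near its own mean, which forces a fold.

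### 3.3 Imperfect Minimization

A trained function $r$ is not exactly optimal, and $\mathcal S_\sigma[r]$ need not be a gradient. We measure its error in the dual norm
$$
\|v\|_{\sigma,*}=\sup\left\{\mathbb E[v\cdot\psi]:\ \psi\in C^1_c,\ \|\psi\|_\sigma\le1\right\}.
$$

**Proposition 3.** *Let $p\in\mathcal P$ and let $r\in C^2$ have finite loss. Suppose that, everywhere and for all unit vectors $e$,*
$$
\|Dr-I\|_{\rm op}\le\frac13,\qquad |\nabla^2(e\cdot r)|\le\frac{3}{5\sigma}. \tag{5}
$$
*Then*
$$
\frac{\sigma^4}{9}\,\|\mathcal S_\sigma[r]-s\|_{\sigma,*}^2\ \le\ \mathcal L_\sigma(r)-\mathcal L_\sigma(r_\sigma)\ \le\ 4\sigma^4\,\|\mathcal S_\sigma[r]-s\|_{\sigma,*}^2 .
$$

When $r$ comes from a model density $q$, this becomes a statement about log-densities. Write $r^q_\sigma$ for the optimal reconstruction function of $q$. The loss is still computed under $p$.

**Theorem 5.** *Let $p,q\in\mathcal P$ be smooth, with $\|\nabla^2\log p\|_{\rm op}\le\beta$ and $\|\nabla^2\log q\|_{\rm op}\le\beta$. Suppose that $p$ satisfies the Poincaré inequality $\mathrm{Var}_p(f)\le C_P\,\mathbb E|\nabla f|^2$. If $\sigma^2\beta\le1/4$, then*
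$$
\frac{\sigma^4}{12(C_P+\sigma^2)}\,\mathrm{Var}_p\Big(\log\frac qp\Big)\ \le\ \mathcal L_\sigma(r^q_\sigma)-\mathcal L_\sigma(r_\sigma)\ \le\ 4\sigma^2\,\mathrm{Var}_p\Big(\log\frac qp\Big).
$$

The variance here is the log-variance divergence (Nüsken and Richter, 2021). It equals half the mean squared error in the energy difference between two independent data points.

The lower bound is sharp up to its numerical constant. For $p=\mathcal N(0,tI)$ and $q$ a translate of $p$, we have $C_P=t$, and the excess loss is $\sigma^4t/(t+\sigma^2)^2$ times the variance.

### 3.4 Relation to Denoising and to Other Exact Results

Let $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The optimal denoiser is exactly $x+\sigma^2\nabla\log p_\sigma(x)$. This is Tweedie's formula (Robbins, 1956; Miyasawa, 1961); see Vincent (2011) and Arponen et al. (2017) for auto-encoders. Kharitenko et al. (2025) and Brosse and Dalalyan (2026) extend the small-noise analysis of the denoiser to data on manifolds. Bengio et al. (2013) sample from $p$ at fixed noise, but they learn the full conditional law of the clean input rather than a reconstruction function.

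The denoiser does determine $p$, through deconvolution, but it has no analogue of (4) or of Theorem 5. To see this, take $p=\mathcal N(0,1)$ and $q(x)=p(x)(1+\epsilon\sin kx)$ with $0<\epsilon\le1/2$. A Gaussian integral gives
$$
\frac{q_\sigma(x)}{p_\sigma(x)}=1+\epsilon\,\exp\left(-\frac{k^2\sigma^2}{2(1+\sigma^2)}\right)\sin\frac{kx}{1+\sigma^2}.
$$
As $k\to\infty$, the two denoisers differ uniformly by $O(e^{-ck^2})$, and so do their derivatives of any fixed order.

- With $\epsilon=1/k$, the two scores differ by $1$ at the origin. Hence no continuous function of finitely many derivatives of the denoiser returns the score.
- With $\epsilon=1/k^2$ and $k\ge2$, both densities satisfy the Hessian bound of Theorem 5 with $\beta=3$, and $\mathrm{Var}_p\log(q/p)\sim k^{-4}/2$. For fixed $\sigma^2\le1/12$, the excess RCAE loss is of order $k^{-4}$. The excess denoising loss is exponentially small.

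The two criteria thus agree to first order as $\sigma\to0$, but respond very differently to fine structure at fixed $\sigma$.

For another architecture, the distributional principal autoencoder, Leban (2025) proves an exact identity for the components of the score normal to the encoder's level sets. Full rank of the encoder Jacobian is a hypothesis there, whereas establishing full rank is the content of Theorem 1. Koehler et al. (2023) use functional inequalities to compare score matching (Hyvärinen, 2005) with likelihood. Theorem 5 is in the same spirit. Its upper bound has no analogue for score matching, whose excess loss in the second example is of order $k^{-2}$.

Two of our ideas come from inverse problems. Recovering a coefficient by inverting a Jacobian of solutions is standard there (Bal and Uhlmann, 2013). Alberti (2015) uses analytic dependence on a frequency to make such determinants nonzero. The construction in Proposition 1 is also standard, and resembles that of Stein kernels in Courtade et al. (2019).

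## 4 Exact Sampling with Metropolis-Hastings

### 4.1 Exact Energy Differences

Let $E=-\log p$ and suppose that $\sigma$ is not exceptional. By Theorem 1, the field $\mathcal S_\sigma[r_\sigma]$ has a unique continuous version. For that version,
$$
E(x^*)-E(x)=-\int_0^1\mathcal S_\sigma[r_\sigma]\big(x+t(x^*-x)\big)\cdot(x^*-x)\,dt .
$$
Using this in the Metropolis-Hastings scheme of Alain and Bengio removes the bias caused by $\sigma>0$.

### 4.2 Sampling Without Inverting the Jacobian

A suitable proposal avoids both the inverse and the Laplacian.

**Proposition 4.** *Let $p\in\mathcal P$ be $C^2$ and let $\sigma>0$ be arbitrary. From the state $x$, draw $e$ from a fixed centered Gaussian and solve*
$$
\gamma'(t)=J_\sigma(\gamma(t))^Te,\qquad\gamma(0)=x .
$$
*Stay at $x$ if the solution does not exist on $[0,1]$. Otherwise accept $\gamma(1)$ with probability*
$$
\min\left\{1,\ \exp\left(\frac1{\sigma^2}\int_0^1e\cdot\big(r_\sigma(\gamma(t))-\gamma(t)\big)\,dt\right)\right\}.
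$$
*This chain is reversible with respect to $p$.*

The chain uses only reconstructions and vector-Jacobian products. The statement assumes exact integration, and we make no claim about irreducibility or mixing.

## 5 Conclusion

A contractive auto-encoder does not need a vanishing penalty to capture the data density. Outside a countable set of penalties, its minimizer gives the unblurred score through a local formula. Under the hypotheses of Theorem 5, its excess loss measures the error in the energy.

Some questions remain open. We have not shown that the exceptional set is always empty when $d\ge2$. For $d\ge3$, we do not know whether two densities can share a reconstruction function at an exceptional $\sigma$. Our results also concern the expected loss, and finite-sample guarantees would require a restricted function class.

## 6 Appendix

Throughout, $\lambda=\sigma^2$ and $\|\cdot\|$ is the norm of $L^2(p)$. We drop the index $\sigma$ from $r$ and $J$ when it is fixed. The operator
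$$
L=\Delta+s\cdot\nabla=p^{-1}\operatorname{div}(p\nabla\,\cdot\,)
$$
acts componentwise, so that (3) reads $r-\lambda Lr=x$. When $p\in C^2$ we set $H=-\nabla^2\log p$, and then $\nabla Lf=L\nabla f-H\nabla f$. We use cutoffs $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin.

We need the weak maximum principle and two standard interior estimates (Gilbarg and Trudinger, 2001, Chapters 8 and 9, in particular Theorems 8.1, 9.11 and 8.17).

**(E1)** Let $2\le m<\infty$ and $v\in H^1_{\rm loc}$, with $v,Lv\in L^m_{\rm loc}$. Then $v\in W^{2,m}_{\rm loc}$. For balls $B'\Subset B$,
$$\|v\|_{W^{2,m}(B')}\le C\big(\|v\|_{L^m(B)}+\|Lv\|_{L^m(B)}\big),$$
where $C$ depends only on $d$, $m$, the balls, and a bound for $|s|$ on $B$.

**(E2)** Let $0\le v\in H^1_{\rm loc}$ satisfy $-Lv\le k$ weakly on $B_2(x_0)$, for a constant $k\ge0$. Then $\sup_{B_1(x_0)}v\le C(\|v\|_{L^2(B_2(x_0))}+k)$, with $C$ uniform for $x_0$ in a compact set.

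By *bootstrapping* we mean alternating (E1) with the Sobolev embedding on shrinking balls. This passes from $L^2$ bounds to $C^1$ bounds in a number of steps that depends only on $d$.

### 6.1 Optimal RCAE Solution

**Proposition 1.** *The minimizer exists, is unique, has the stated regularity, and satisfies (2) and (3).*

*Proof.* Since $p$ is locally bounded above and below, $\mathcal H$ is complete. Cutting off and mollifying shows that $C_c^\infty$ is dense in it. For $u\in\mathcal H$,
$$
\mathcal L_\sigma(\mathrm{id}+u)=\|u\|_\sigma^2+2\lambda\,\mathbb E[\operatorname{div}u]+\lambda d .
$$
The linear term is continuous on $\mathcal H$. The Riesz representation theorem gives a unique minimizer, characterized by
$$
\mathbb E\big[(r-x)\cdot\phi+\lambda J:D\phi\big]=0\qquad\text{for all }\phi\in\mathcal H. \tag{6}
$$
Completing the square gives (2). Applying (2) to the identity map gives
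$$
\|r_\sigma-\mathrm{id}\|_\sigma^2\le\lambda d. \tag{7}
$$
Equation (6) says that $Lr=(r-x)/\lambda$ weakly. Bootstrapping gives the $W^{2,m}_{\rm loc}$ regularity and (3). If $p\in C^2$, then $\Delta r=(r-x)/\lambda-Js$ lies in $W^{1,m}_{\rm loc}$, so $r\in W^{3,m}_{\rm loc}$. ∎

### 6.2 Comparison Estimates and the Small-Penalty Limit

**Lemma 1.** *Let the vector field $\eta$ lie in $W^{2,m}_{\rm loc}$ for all finite $m$ and solve $M\eta-\lambda L\eta=f$, where $f$ and the symmetric matrix field $M$ are continuous. Let $\kappa>0$.*

*(i) On any open set where $M\succeq\kappa I$, we have $\kappa|\eta|-\lambda L|\eta|\le|f|$ weakly.*

*(ii) If $M\succeq\kappa I$ and $|f|\le k$ everywhere, and $\eta\in L^2(p)$, then $|\eta|\le k/\kappa$.*

*Proof.* Part (i) is Kato's inequality. For $\rho=(|\eta|^2+\epsilon^2)^{1/2}$, convexity gives
$$\lambda L\rho\ge\lambda\,\eta\cdot L\eta/\rho\ge\kappa|\eta|^2/\rho-|f|,$$
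and we let $\epsilon\to0$.

For (ii), put $y=(|\eta|-k/\kappa)_+$ and test (i) against $\chi_R^2y$. This gives
$$
\kappa\,\mathbb E[\chi_R^2y^2]\le-\lambda\,\mathbb E\big[\chi_R^2|\nabla y|^2+2\chi_Ry\,\nabla\chi_R\cdot\nabla y\big]\le\lambda\,\mathbb E\big[y^2|\nabla\chi_R|^2\big].
$$
The right side tends to $0$ as $R\to\infty$, so $y=0$. ∎

**Lemma 2.** *Let $f$ and the symmetric matrix field $G$ be continuous and independent of $\sigma$. Let $\xi_\sigma$ have the regularity in Lemma 1, solve $(I+\lambda G)\xi_\sigma-\lambda L\xi_\sigma=f$, and satisfy $\|\xi_\sigma\|=O(1/\lambda)$. Then, for compact $K$ and small $\sigma$,*
$$\sup_K|\xi_\sigma-f|\le C(\omega_f(\sigma)+\lambda).$$

*Proof.* Fix $x_0\in K$ and put $\eta=\xi_\sigma-f(x_0)$. All constants below are uniform in $x_0$ and in small $\sigma$. Lemma 1(i) gives
$$
\tfrac12|\eta|-\lambda L|\eta|\le|f-f(x_0)|+C\lambda\qquad\text{on }B_2(x_0). \tag{8}
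$$
In particular $-L|\eta|\le C/\lambda$, so (E2) gives $|\eta|\le C/\lambda$ on $\overline{B_1(x_0)}$.

Consider the barrier
$$W(x)=\sum_{i=1}^d\cosh\frac{x_i-x_{0,i}}{2\sigma}.$$
We have $\lambda\Delta W=W/4$. For small $\sigma$ we also have $\lambda|s\cdot\nabla W|\le W/8$ on $B_1(x_0)$. Hence $\frac12W-\lambda LW\ge W/8$ there. On the same ball,
$$
|f(x)-f(x_0)|\le\omega_f(\sigma)\big(1+|x-x_0|/\sigma\big)\le C\omega_f(\sigma)W(x).
$$
On its boundary, $W\ge\frac12e^{1/(2\sigma\sqrt d)}\ge\lambda^{-2}$ for small $\sigma$.

So for a large constant $C'$, the function $C'(\omega_f(\sigma)+\lambda)W$ is a supersolution of (8) on $B_1(x_0)$ and dominates $|\eta|$ on the boundary. By the weak maximum principle it dominates $|\eta|$ at $x_0$, where $W=d$. ∎

**Theorem 2.** *The expansions of $r_\sigma$ and $J_\sigma$ hold locally uniformly, with the stated errors.*

*Proof.* The field $v=(r-x)/\lambda$ solves $v-\lambda Lv=s$. By (7), $\|v\|\le\sqrt{d/\lambda}$ and $\|Dv\|\le\sqrt d/\lambda$. Lemma 2 with $G=0$ gives the first estimate.

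In particular, $v$ is bounded on compact sets, uniformly in small $\sigma$. For $x_0\in K$, the rescaled field $\tilde v(y)=v(x_0+\sigma y)$ solves
$$\Delta\tilde v+\sigma\tilde s\cdot\nabla\tilde v=\tilde v-\tilde s,\qquad \tilde s(y)=s(x_0+\sigma y).$$
The coefficients and the right side are uniformly bounded on the unit ball. By (E1) with $m>d$, we get $|D\tilde v(0)|\le C$. Thus $|J(x_0)-I|=\lambda|Dv(x_0)|\le C\sigma$.

If $p\in C^2$, then $\xi=\nabla v_k$ solves $(I+\lambda H)\xi-\lambda L\xi=\nabla s_k$. Lemma 2 with $G=H$ gives the last estimate. ∎

### 6.3 Analytic Continuation in the Penalty

**Theorem 1.** *At most countably many $\sigma$ are exceptional. For the others, (4) holds and $r_\sigma$ determines $p$.*

*Proof.* We first fix $x$ and vary $\sigma$, and then exchange their roles.

*Step 1: for each $x$, the map $\sigma\mapsto J_\sigma(x)$ is real analytic on $(0,\infty)$.* Put $\mu=1/\lambda$ and $u_\mu=r_\sigma-\mathrm{id}$. Equation (6) becomes
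$$
\mathbb E[\mu\,u_\mu\cdot\phi+Du_\mu:D\phi]=-\mathbb E[\operatorname{div}\phi].
$$
The left side defines a bounded operator $\mathcal H\to\mathcal H^*$ that is affine in $\mu$ and invertible for every $\mu>0$. Near any $\mu_0>0$, the Neumann series therefore gives
$$u_\mu=\sum_{n\ge0}(\mu-\mu_0)^na_n,\qquad\|a_n\|_{\mathcal H}\le C\Lambda^n,$$
for some $\Lambda\ge1$. With $a_{-1}=-s$, the coefficients satisfy $La_n=\mu_0a_n+a_{n-1}$ for $n\ge0$. By (E1),
$$
\|a_n\|_{W^{2,m}(B')}\le C\big(\|a_n\|_{L^m(B)}+\|a_{n-1}\|_{L^m(B)}\big),
$$
with $C$ independent of $n$. Bootstrapping all the $a_n$ together gives $\|a_n\|_{C^1(B)}\le C_B\Lambda^n$ on every ball $B$. The series thus converges in $C^1(B)$ when $|\mu-\mu_0|<1/\Lambda$, which proves the claim.

*Step 2: for each $x$ and each finite $T$, only finitely many $\sigma\le T$ have $\det J_\sigma(x)=0$.* By Theorem 2, this determinant tends to $1$ as $\sigma\to0$. Its zeros therefore stay away from $0$. Since it is analytic and not identically zero, they have no accumulation point in $(0,\infty)$ either.

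*Step 3: countability.* Let $Z_\sigma=\{x:\det J_\sigma(x)=0\}$, a closed set, and let $P$ be the probability measure with density $p$. Suppose that infinitely many distinct $\sigma_j\le T$ satisfy $P(Z_{\sigma_j})\ge\epsilon>0$. Then
$$
P\Big(\bigcap_n\bigcup_{j\ge n}Z_{\sigma_j}\Big)\ge\epsilon .
$$
Some $x$ would then lie in infinitely many $Z_{\sigma_j}$, contradicting Step 2. So the set $\{\sigma\le n:P(Z_\sigma)\ge1/n\}$ is finite for every $n$. Since $p>0$, the union of these sets is the exceptional set.

*Step 4: recovery.* If $\sigma$ is not exceptional, (4) follows from (3). Suppose that $q\in\mathcal P$ has the same minimizer. Subtracting the two versions of (3) gives
$$
J_\sigma\nabla\log(q/p)=0 \tag{9}
$$
almost everywhere, and hence everywhere by continuity. Thus $\nabla\log(q/p)=0$ almost everywhere. The ratio $q/p$ is constant, and normalization gives $q=p$. ∎

### 6.4 Densities Without Exceptional Values

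**Theorem 3.** *No $\sigma$ is exceptional in cases (a) and (b), and the stated bound holds in case (c).*

*Proof.* (a) The derivative of a Sobolev function vanishes almost everywhere on its zero set. So $r''=0$ almost everywhere on $Z=\{r'=0\}$. By (3), $r-x=0$ almost everywhere on $Z$. The same fact then gives $r'=1$ almost everywhere on $Z$, so $Z$ is null.

(b) Write $s=-Ax+s_0$ with $|s_0|\le k$. Expanding $\int\operatorname{div}(\chi_R^2\,p\,Ax)\,dx=0$ gives
$$
\|\chi_RAx\|^2\le\operatorname{tr}A+\big(k+2\sup|\nabla\chi_R|\big)\|\chi_RAx\| .
$$
Hence $Ax\in L^2(p)$. Let $Q=(I+\lambda A)^{-1}$ and
$$\eta=r-Qx=(r-x)+\lambda QAx\in L^2(p).$$
A direct computation gives $\eta-\lambda L\eta=\lambda Qs_0$. By Lemma 1(ii), $|\eta|\le\lambda k$.

For any $y$, the continuous map $x\mapsto Q^{-1}(y-\eta(x))$ has bounded range. By Brouwer's theorem it has a fixed point, at which $r(x)=y$. So $r$ is onto, and Sard's theorem shows that $\det J$ is not identically zero.

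Solutions of linear elliptic equations with analytic coefficients and data are analytic (Morrey and Nirenberg, 1957). Thus $\det J$ is a nonzero analytic function, and its zero set is null.

(c) Put $\bar h=(a+b)/2$. The hypothesis is equivalent to $1+\lambda a>\lambda(b-a)/2$, so in particular $1+\lambda a>0$. For a unit vector $e$, differentiating (3) shows that $\xi=J^Te$ solves
$$
(I+\lambda H)\xi-\lambda L\xi=e. \tag{10}
$$
The field $\eta=(1+\lambda\bar h)\xi-e$ lies in $L^2(p)$ and solves
$$(I+\lambda H)\eta-\lambda L\eta=\lambda(\bar hI-H)e.$$
The right side has norm at most $\lambda(b-a)/2$. Lemma 1(ii) with $\kappa=1+\lambda a$ gives the bound. ∎

### 6.5 A Divergence Identity in the Plane

The following lemma uses the commutator argument of DiPerna and Lions (1989).

**Lemma 3.** *Let $w\in C^1(\mathbb R^2)$, and let $F\in W^{1,1}_{\rm loc}$ be a continuous vector field with $F\cdot\nabla w=0$. Put $U=\{\nabla w\ne0\}$. Then $\int_U\operatorname{div}(\chi F)\,dx=0$ for every $\chi\in C_c^\infty$.*

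*Proof.* Let $v=\nabla w$ and $v^\delta=v*\rho_\delta$, where $\rho_\delta$ is a standard mollifier. Since $Dv^\delta$ is symmetric and $F\cdot v=0$,
$$
F(x)\cdot\nabla v^\delta_j(x)=\int\big(F(x)-F(y)\big)\cdot v(y)\,\partial_j\rho_\delta(x-y)\,dy .
$$
Replacing $v(y)$ by $v(x)$ turns the right side into $-v\cdot(\partial_jF*\rho_\delta)$. The error tends to $0$ in $L^1_{\rm loc}$, because $v$ is locally uniformly continuous and $\|F-F(\cdot-h)\|_{L^1}=O(|h|)$ locally. Hence $F\cdot\nabla v_j^\delta\to-v\cdot\partial_jF$ in $L^1_{\rm loc}$.

For smooth $\Psi$, integrate $\Psi(v^\delta)\operatorname{div}(\chi F)$ by parts and let $\delta\to0$. This gives
$$
\int\Psi(v)\operatorname{div}(\chi F)\,dx=\int\chi\sum_j\partial_j\Psi(v)\;v\cdot\partial_jF\,dx .
$$
Take $\Psi(v)=|v|^2/(\epsilon+|v|^2)$ and let $\epsilon\to0$. Then $\Psi(v)\to\mathbf 1_U$, while $|v||\nabla\Psi(v)|$ is at most $1/2$ and tends to $0$ pointwise. Dominated convergence finishes the proof. ∎

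**Theorem 4.** *For $d\le2$ and every $\sigma>0$, the minimizer determines the density.*

*Proof.* For $d=1$, combine Theorems 1 and 3(a). Let $d=2$ and suppose that $p$ and $q$ share the minimizer $r$. Put $w=\log(q/p)$ and $U=\{\nabla w\ne0\}$. Equation (9) holds for every $\sigma$, so $J\nabla w=0$. We must show that $U$ is empty.

*Step 1: the vector field.* Let $z=x-r$, and let $\perp$ denote rotation by $+\pi/2$. Define
$$
F=-p\,J^T\big(z+\Theta z^\perp\big),\qquad \Theta=\frac23\,\frac{J_{12}-J_{21}}{|J|}\left(2+\frac{\operatorname{tr}J}{|J|}\right),
$$
with $F=0$ where $J=0$. The map $J\mapsto\Theta J^T$ is positively homogeneous of degree one and smooth away from $0$, hence Lipschitz. So $F$ is continuous and lies in $W^{1,1}_{\rm loc}$. It satisfies $F\cdot\nabla w=0$. It is also integrable, because $|F|\le Cp|J||z|$ and the loss is finite. We claim that
$$
\operatorname{div}F\ge p|J|^2\qquad\text{almost everywhere on }U. \tag{11}
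$$
On $\{J=0\}$ we have $F=0$, so both sides vanish almost everywhere. It remains to treat the open set $U\cap\{J\neq0\}$, where $J$ has rank one.

*Step 2: structure equations.* Locally on that set we can write
$$J=c\,a\tau^T,\qquad c=|J|,\quad\tau=(\cos\theta,\sin\theta),\quad a=(\cos\zeta,\sin\zeta).$$
The functions $c,\theta,\zeta$ are continuous and lie in $W^{1,m}_{\rm loc}$ for all finite $m$. The computations below hold almost everywhere. Put
$$\nu=\tau^\perp,\quad n=a^\perp,\quad\alpha=\theta-\zeta,\quad h=z\cdot a,\quad g=z\cdot n,$$
and let a prime denote $\tau\cdot\nabla$.

Equation (3) says that $\lambda\operatorname{div}(pc\,a_k\tau)=-pz_k$ for $k=1,2$. Its components along $a$ and $n$ are
$$
\lambda\operatorname{div}(pc\tau)=-ph,\qquad \lambda c\,\zeta'=-g. \tag{12}
$$
Since $z'=\tau-ca$, we also have
$$
h'=\cos\alpha-c+g\zeta',\qquad g'=\sin\alpha-h\zeta'. \tag{13}
$$

For a scalar function $f$, the curl of $f\tau$ is $f\theta'-\partial_\nu f$. The rows $ca_k\tau$ of $J$ are gradients, so $\partial_\nu(ca)=ca\,\theta'$. This means that
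$$\partial_\nu c=c\theta',\qquad\partial_\nu\zeta=0.$$
By (12), it follows that $\nabla\zeta=-g\tau/(\lambda c)$. This Sobolev field is also a gradient, so $\partial_\nu(g/c)=(g/c)\theta'$. Therefore $\partial_\nu g=2g\theta'$.

On the other hand, $\partial_\nu z=\nu$ and $\partial_\nu n=0$, so $\partial_\nu g=\nu\cdot n=\cos\alpha$. Thus $2g\theta'=\cos\alpha$, and with (12),
$$
g\alpha'=\frac{\cos\alpha}2+\frac{g^2}{\lambda c}. \tag{14}
$$

*Step 3: the divergence.* We have $\operatorname{tr}J=c\cos\alpha$ and $J_{12}-J_{21}=c\sin\alpha$. Hence
$$F=pc\,(g\Theta-h)\,\tau,\qquad\Theta=\tfrac23\sin\alpha\,(2+\cos\alpha).$$
Write $\Theta_\alpha=\frac23(2\cos^2\alpha+2\cos\alpha-1)$ for the derivative in $\alpha$. When we substitute (12), (13) and (14), the two terms in $gh\Theta$ cancel, leaving
$$
\frac{\operatorname{div}F}{p}=c^2+\frac{h^2+(1+\Theta_\alpha)g^2}{\lambda}+c\Big(\Theta\sin\alpha+\tfrac12\Theta_\alpha\cos\alpha-\cos\alpha\Big).
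$$
For our choice of $\Theta$, this equals
$$
c^2+\frac{h^2}{\lambda}+\frac{(1+2\cos\alpha)^2g^2}{3\lambda}+\frac{2c}3(1-\cos\alpha)(2+\cos\alpha).
$$
Every term is nonnegative, which proves (11).

*Step 4: integration.* By (11) and Lemma 3,
$$
\int_U\chi_R\,p|J|^2\,dx\le-\int_UF\cdot\nabla\chi_R\,dx\longrightarrow0\qquad\text{as }R\to\infty .
$$
So $J=0$ on the open set $U$. Then (3) gives $r=x$ on $U$, and hence $J=I$ on $U$. This is possible only if $U$ is empty. ∎

### 6.6 A Reconstruction Function That Folds

**Proposition 2.** *For $d\ge2$ and any $\sigma$, the Jacobian can be singular at a point.*

*Proof.* Dilating space multiplies $\sigma$ by the same factor, so an example for one value of $\sigma$ suffices. Let $p_1$ be a smooth radial density that is positive exactly on $\{2<|x|<4\}$. Let $p_2$ be a smooth density, radial about $e_1$, that is positive exactly on $B_{1/2}(e_1)$. With $\varphi$ the standard Gaussian density, take
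$$p\propto p_1+p_2+\lambda^{-2}\varphi$$
and let $\lambda\to\infty$.

Comparison with the zero map gives $\mathbb E|r-x|^2\le C$ and $\mathbb E|J|^2\le C/\lambda$. In particular, $\int\varphi|r-x|\le C\lambda$ and $\int\varphi|J|\le C\lambda^{1/2}$. Test each component of (6) with a fixed cutoff equal to $1$ near the support of $p_i$ and $0$ near the other support. This gives
$$
\Big|\int p_i\,(r-x)\,dx\Big|\le C\lambda^{-2}\big(\lambda+\lambda^{3/2}\big)\to0 .
$$
Any weak limit of $r$ in $L^2(p_i)$ has zero gradient on the connected set $\{p_i>0\}$. By the last display, it equals the mean of $p_i$. The scores are uniformly bounded on compact subsets of that set, so bootstrapping makes the convergence locally uniform there.

Thus the first coordinate of $r$ tends to $0$ at $\pm3e_1$ and to $1$ at $e_1$. For large $\lambda$, the function $t\mapsto r_1(te_1)$ has a maximum inside $(-3,3)$. By uniqueness and reflection symmetry, the other coordinates of $r$ vanish on this axis. So $Je_1=0$ at that maximum. ∎

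### 6.7 Excess Loss

**Proposition 3.** *Under (5), the excess loss lies between $\frac19$ and $4$ times $\sigma^4\|\mathcal S_\sigma[r]-s\|_{\sigma,*}^2$.*

*Proof.* Here $r$ is the given function, not the minimizer. For $\phi\in C_c^1$, put $\psi=(Dr)^T\phi$. This is a bijection of $C_c^1$. Equation (6) for $r_\sigma$, followed by integration by parts, gives
$$
\langle r-r_\sigma,\phi\rangle_\sigma=\mathbb E\big[(r-x-\lambda Lr)\cdot\phi\big]=\lambda\,\mathbb E\big[(\mathcal S_\sigma[r]-s)\cdot\psi\big].
$$
We have $D\psi=(Dr)^TD\phi+\sum_k\phi_k\nabla^2r_k$. By (5), the last sum has norm at most $3|\phi|/(5\sigma)$. Also $\|Dr\|_{\rm op}\le4/3$ and $\|(Dr)^{-1}\|_{\rm op}\le3/2$. Therefore
$$
\|\psi\|_\sigma\le\big(\tfrac43+\tfrac35\big)\|\phi\|_\sigma\le2\|\phi\|_\sigma,\qquad
\|\phi\|_\sigma\le\tfrac32\big(1+\tfrac35\cdot\tfrac32\big)\|\psi\|_\sigma\le3\|\psi\|_\sigma .
$$
Take the supremum over $\|\phi\|_\sigma\le1$ and use (2). ∎

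**Theorem 5.** *The excess loss of $r_\sigma^q$ is equivalent to $V=\mathrm{Var}_p\log(q/p)$, with the stated constants.*

*Proof.* *Step 1: $r^q_\sigma$ satisfies (5).* In this step, $J$, $H$ and $L$ refer to $q$. Theorem 3(c) with $b=-a=\beta$ gives $\|J-I\|_{\rm op}\le1/3$. For a unit vector $e$, equation (10) shows that $\eta=J^Te-e$ solves
$$\eta-\lambda L\eta=f,\qquad f=-\lambda HJ^Te,\qquad|f|\le\tfrac14\cdot\tfrac43=\tfrac13 .$$
Let $P_t$ be the Markov semigroup generated by $L$. Bounded solutions are unique by Lemma 1(ii), so
$$\eta=\int_0^\infty\lambda^{-1}e^{-t/\lambda}P_tf\,dt.$$
Since $H\succeq-\beta I$, the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives, for each component,
$$
|\nabla P_tf_k|^2\le\frac{\beta}{1-e^{-2\beta t}}\,P_t(f_k^2)\le\Big(\frac1{2t}+\beta\Big)P_t(f_k^2).
$$
Summing over $k$ gives $|DP_tf|\le\frac13\big((2t)^{-1/2}+\sqrt\beta\big)$. Integrating in $t$,
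$$
|\nabla^2(e\cdot r_\sigma^q)|=|D\eta|\le\frac1{3\sigma}\Big(\sqrt{\frac\pi2}+\frac12\Big)<\frac3{5\sigma}.
$$

From now on, $H$ and $L$ refer to $p$. Put $\ell=\log(q/p)$, which grows at most quadratically. The Poincaré inequality implies that $p$ has finite moments of all orders. So $\ell\in L^2(p)$, and the Lipschitz map $r_\sigma^q$ has finite loss. Since $\mathcal S_\sigma[r^q_\sigma]=\nabla\log q$, Proposition 3 reduces the theorem to
$$
\frac{V}{\frac54C_P+\lambda}\le\|\nabla\ell\|_{\sigma,*}^2\le\frac V\lambda. \tag{15}
$$

*Step 2: the upper bound.* For $\psi\in C_c^\infty$, put $\delta\psi=\operatorname{div}\psi+s\cdot\psi$. Integration by parts gives
$$
\mathbb E[\nabla\ell\cdot\psi]=-\mathbb E[(\ell-\mathbb E\ell)\,\delta\psi],\qquad
\|\delta\psi\|^2=\mathbb E\big[\operatorname{tr}\big((D\psi)^2\big)+\psi^TH\psi\big]. \tag{16}
$$
Hence $\|\delta\psi\|^2\le\|D\psi\|^2+\beta\|\psi\|^2\le\|\psi\|_\sigma^2/\lambda$. The Cauchy-Schwarz inequality and density give the upper bound in (15).

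*Step 3: the lower bound.* Take $\psi=\nabla f$ for a scalar $f\in C_c^\infty$, so that $\delta\psi=Lf$. The Poincaré inequality gives
$$\|\nabla f\|^2=-\mathbb E[(f-\mathbb Ef)Lf]\le\sqrt{C_P}\,\|\nabla f\|\,\|Lf\|,$$
so $\|\nabla f\|^2\le C_P\|Lf\|^2$. By (16), $\|\nabla^2f\|^2\le\|Lf\|^2+\beta\|\nabla f\|^2$. Together these give
$$
\|\nabla f\|_\sigma^2\le\big(\tfrac54C_P+\lambda\big)\|Lf\|^2 .
$$

The functions $Lf$ are dense among the mean-zero functions in $L^2(p)$. Indeed, if $y\in L^2(p)$ is orthogonal to all of them, then $Ly=0$ in distributions, so $y$ is smooth. Testing against $\chi_R^2y$ gives $\|\chi_R\nabla y\|\le2\|y\nabla\chi_R\|\to0$, so $y$ is constant.

We may therefore let $-Lf$ tend to $\ell-\mathbb E\ell$ in the first identity of (16). This gives the lower bound in (15). ∎

### 6.8 Reversibility of the Sampler

**Proposition 4.** *The chain of Section 4.2 is reversible with respect to $p$.*

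*Proof.* The field $J^Te$ is $C^1$, and (3) gives
$$\operatorname{div}(pJ^Te)=p\;e\cdot(r-x)/\lambda.$$
Let $\Phi_e$ be its time-one flow, on the open set where it is defined. Its inverse is $\Phi_{-e}$. Liouville's formula gives
$$
R(x,e):=\frac{p(\Phi_e(x))\det D\Phi_e(x)}{p(x)}=\exp\left(\frac1\lambda\int_0^1e\cdot\big(r(\gamma(t))-\gamma(t)\big)\,dt\right).
$$
The map $(x,e)\mapsto(\Phi_e(x),-e)$ is an involution, and the law $\pi$ of $e$ is symmetric. By a change of variables, this involution preserves the measure $\min\{1,R(x,e)\}\,p(x)\,dx\,\pi(de)$. This is detailed balance, as in the usual Metropolis-Hastings construction with a deterministic proposal (Tierney, 1998). ∎
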